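\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Res}{Res}
\newcommand{\fTau}{\tau^{\mathrm{flat}}}
\newcommand{\hTau}{\tau^{\textup{h-flat}}}
\newcommand{\fK}{K^{\mathrm{flat}}}
\newcommand{\hK}{K^{\textup{h-flat}}}

\begin{document}

\title[GOE and ${\rm Airy}_{2\to1}$ via a reflection of residues]
{GOE and ${\rm Airy}_{2\to1}$ one-point limits of exponential\\
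last passage percolation via a reflection of residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of two limit theorems of Bisi and Zygouras on directed last passage percolation with i.i.d.\ exponential waiting times. After rescaling, the point-to-line time converges to the Tracy-Widom GOE law, in Sasamoto's form, and the point-to-half-line time converges to the marginal at the origin of the ${\rm Airy}_{2\to1}$ process. Both distribution functions are determinants whose entries are sums of two residues. The reflection that exchanges the two poles turns them into Fredholm determinants, whose limits follow by dominated convergence.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

The purpose of this note is to prove, from first principles, the limit theorems of Bisi and Zygouras~\cite{BZ17} for directed last passage percolation (dLPP) with a free endpoint. They are the counterparts, for paths that end on a line or on a half-line, of Johansson's Tracy-Widom GUE limit~\cite{J00} for paths that end at a given point.

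Let $\{W_{i,j}\colon (i,j)\in\N^2\}$ be independent exponential waiting times with a common rate $2\gamma>0$. A lattice path is \emph{directed} if each step increases one coordinate by one, and its \emph{weight} is the sum of the waiting times at its vertices. We study two geometries:
\begin{enumerate}
\item[(i)] The \emph{point-to-line} time $\fTau_n$ is the largest weight of a directed path from $(1,1)$ to $\{(i,j)\colon i+j=n+1\}$.
\item[(ii)] The \emph{point-to-half-line} time $\hTau_n$ is the largest weight of a directed path from $(1,1)$ to $\{(i,j)\colon i+j=n+1,\ i\le j\}$.
\end{enumerate}

In the first geometry the limit is the Tracy-Widom GOE distribution. As in~\cite{BZ17}, we take it in the form found by Sasamoto~\cite{Sa05}, which Ferrari and Spohn~\cite{FS05} identified with the original one:
\begin{equation}
\label{eq:F1}
F_1(s)=\det(I-\mathcal K_1)_{L^2([s,\infty))}\,,\qquad
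\mathcal K_1(\xi,\eta):=\frac12\Ai\Big(\frac{\xi+\eta}{2}\Big)\,.
\end{equation}

\begin{theorem}[{\cite[Theorem~1.1]{BZ17}}]
\label{thm:flat}
For i.i.d.\ exponential waiting times of rate $2\gamma$ and every $r\in\R$,
\[
\lim_{N\to\infty}\P\Big(\fTau_{2N}\le\frac{2N}{\gamma}+rN^{1/3}\Big)=F_1\big(2^{1/3}\gamma r\big)\,.
\]
\end{theorem}

In the second geometry the limit is the marginal at the origin of the ${\rm Airy}_{2\to1}$ process of Borodin, Ferrari and Sasamoto~\cite{BFS08}. It is given by $F_{2\to1}(s)=\det(I-\mathcal K_{2\to1})_{L^2([s,\infty))}$, where
\begin{equation}
\label{eq:F21}
\mathcal K_{2\to1}(\xi,\eta):=\int_0^\infty\Ai(\xi+t)\big[\Ai(\eta+t)+\Ai(\eta-t)\big]\diff t\,.
\end{equation}

\begin{theorem}[{\cite[Theorem~1.2]{BZ17}}]
\label{thm:half}
For i.i.d.\ exponential waiting times of rate $2\gamma$ and every $r\in\R$,
\[
\lim_{N\to\infty}\P\Big(\hTau_{2N}\le\frac{2N}{\gamma}+rN^{1/3}\Big)=F_{2\to1}\big(2^{-1/3}\gamma r\big)\,.
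\]
\end{theorem}

Earlier routes to these laws are of two main kinds. The first rests on the Robinson-Schensted-Knuth (RSK) correspondence. Baik and Rains~\cite{BR01} reached the GOE law by symmetrizing the environment. For exponential waiting times, symmetrization relates $\fTau_n$ to the largest eigenvalue of the Laguerre orthogonal ensemble (see~\cite[Section~2]{FW19}), and Theorem~\ref{thm:flat} then follows from the edge limit of that ensemble together with~\cite{FS05}. The proofs in~\cite{BZ17} start from integrals of symplectic and classical Schur functions, obtained in~\cite{BZ19} through geometric RSK and Whittaker functions. They continue with the Cauchy-Binet identity, the inversion of a Cauchy matrix and a steepest descent analysis.

The second kind starts from Sch\"utz's determinant~\cite{S97} for the totally asymmetric simple exclusion process (TASEP). In~\cite{Sa05,BFPS07,BFS08} it is lifted to a signed determinantal process, whose kernel is found by biorthogonalization. Matetski, Quastel and Remenik~\cite{MQR21} solved the biorthogonalization problem for general initial data in terms of hitting times of a random walk, and Nica, Quastel and Remenik~\cite{NQR20} verified the resulting formula against the backward equation. The work closest to ours is that of Liu and Tripathi~\cite{LT26}, which extends an identity of Baik, Liao and Liu (see~\cite[Proposition~1.1]{LT26}). They split a matrix of Sch\"utz type into two contour integrals, one of them triangular, and obtain a Fredholm determinant for dLPP with a general boundary and inhomogeneous rates. The boundary enters through a \emph{characteristic function}, which solves a system of residue conditions and which they express as a hitting expectation.

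Our proof is of the second kind, and we claim no novelty for its two general statements. Proposition~\ref{prop:det} is a summed form of Sch\"utz's formula; see~\cite{RS05} for rectangles and~\cite[(1.39)]{LT26} in general. Theorem~\ref{thm:scheme} is a Laplace-transformed version of the Baik-Liao-Liu identity. The reflection symmetry of flat data is also known: it underlies the kernels of~\cite{BFPS07,BFS08} and the treatment of flat data in~\cite{L22}. What we contribute is a complete argument in which every step is short:
\begin{itemize}
\item The determinant is verified directly for the distribution function, so no transition density has to be found or integrated.
\item The Fredholm determinant is obtained without inverting a matrix, and it already acts on a half-line, as the limits do.
\item The residue conditions are solved by parity under $z\mapsto-z$, with no biorthogonal family or hitting problem.
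\item The kernels have no remainder terms. The point-to-line kernel of~\cite{BZ17} is a sum of four terms, three of which are shown there to vanish in the limit. Theorem~\ref{thm:flatExact} shows that the main term alone gives the exact law.
\end{itemize}
Only textbook facts are used without proof: the backward equation of a finite Markov chain, residue calculus, the Fredholm determinant of a finite rank kernel, Hadamard's inequality and the contour integral for $\Ai$. We do not reprove the Schur function identities, or the formulae for inhomogeneous rates, that serve as intermediate results in~\cite{BZ17}.

\medskip
\noindent{\bf Organization of the paper}: Section~\ref{sec:fredholm} treats the passage time of an arbitrary Young diagram. Section~\ref{sec:asymptotics} contains the estimates shared by the two geometries. Theorem~\ref{thm:flat} is proved in Section~\ref{sec:flat}, and Theorem~\ref{thm:half} in Section~\ref{sec:half}.

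\section{From waiting times to Fredholm determinants}
\label{sec:fredholm}

Multiplying all waiting times by $\gamma$ reduces both theorems to the case $\gamma=1$. From now on, the waiting times are i.i.d.\ exponential with rate $2$.

We write $\Res_a$ for the residue at $z=a$ and set $\langle g\rangle:=\Res_1[g]+\Res_{-1}[g]$. Since
\begin{equation}
\label{eq:reflection}
\Res_1[g(-z)]=-\Res_{-1}[g(z)]\,,
\end{equation}
we have $\langle g\rangle=0$ whenever $g$ is even. By the residue theorem, $\langle g\rangle=0$ also holds when $g$ is rational, has no poles other than $\pm1$, and is $O(z^{-2})$ at infinity.

Fix $m\ge1$. We identify a sequence of integers $\lambda=(\lambda_1\ge\dots\ge\lambda_m\ge0)$ with the Young diagram $\{(i,j)\in\N^2\colon i\le m,\ j\le\lambda_i\}$, and we put $\lambda_{m+1}:=0$. Let $\tau_\lambda$ be the largest weight of a directed path in $\lambda$ that starts at $(1,1)$, with $\tau_\emptyset:=0$. For $1\le i,j\le m$ and $u\ge0$, define
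\[
R_i(z)=R^\lambda_i(z):=(z-1)^{i-1}\Big(\frac{2}{1+z}\Big)^{\lambda_i}\,,\qquad
c_j(z):=\frac{\e^{u(z-1)}}{(z-1)^j}\,.
\]

\begin{proposition}
\label{prop:det}
For all $u\ge0$, we have $\P(\tau_\lambda\le u)=\det\big(\langle R_ic_j\rangle\big)_{1\le i,j\le m}$.
\end{proposition}

\begin{proof}
Let $T_{i,j}$ be the largest weight of a directed path in $\lambda$ that starts at $(i,j)$, with $T_{i,j}:=0$ outside $\lambda$. Then $T_{i,j}=W_{i,j}+\max(T_{i+1,j},T_{i,j+1})$ on $\lambda$. Delete each cell $(i,j)$ at time $T_{i,j}$, that is, $W_{i,j}$ units of time after it becomes a corner of the remaining diagram. Since the exponential law is memoryless, the remaining diagram is a Markov chain in which each corner is deleted at rate $2$. It becomes empty at time $T_{1,1}=\tau_\lambda$. Hence $P_\lambda(u):=\P(\tau_\lambda\le u)$ solves the backward equation
\begin{equation}
\label{eq:backward}
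P_\lambda'=2\sum_{i\colon\lambda_i>\lambda_{i+1}}\big(P_{\lambda-e_i}-P_\lambda\big)\,,\qquad
P_\lambda(0)=\mathbf 1_{\{\lambda=\emptyset\}}\,,
\end{equation}
where $e_i$ is the $i$-th unit vector. The solution is unique, by induction on the number of cells. It thus suffices to show that the determinants $D_\lambda(u)$ in the statement solve~\eqref{eq:backward}.

Since $\partial_uc_j=(z-1)c_j$, the derivative $D_\lambda'$ is a sum of $m$ determinants, in the $i$-th of which $R_i$ is replaced by $(z-1)R_i$. There are three cases.
\begin{itemize}
\item If $\lambda_i>\lambda_{i+1}$, then $(z-1)R_i^\lambda=2(R_i^{\lambda-e_i}-R_i^\lambda)$, so the $i$-th term is $2(D_{\lambda-e_i}-D_\lambda)$.
\item If $i<m$ and $\lambda_i=\lambda_{i+1}$, then $(z-1)R_i=R_{i+1}$. Two rows agree and the term vanishes.
\item If $i=m$ and $\lambda_m=0$, then each $(z-1)R_mc_j$ is entire. The last row is zero and the term vanishes.
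\end{itemize}
This gives the differential equation. Now let $u=0$. If $\lambda\ne\emptyset$, then $R_1c_j$ is rational and $O(z^{-2})$, so the first row is zero. If $\lambda=\emptyset$, the entries are $\langle(z-1)^{i-j-1}\rangle=\delta_{i,j}$.
\end{proof}

Fredholm determinants are understood as the series
\begin{equation}
\label{eq:series}
\det(I-K)_{L^2([u,\infty))}:=1+\sum_{k\ge1}\frac{(-1)^k}{k!}\int_{[u,\infty)^k}\det\big(K(x_a,x_b)\big)_{a,b=1}^k\diff x_1\cdots\diff x_k\,.
\end{equation}
For a finite rank kernel $K(x,y)=-\sum_{l=1}^mg_l(x)f_l(y)$ with $f_l,g_l\in L^2([u,\infty))$, this series equals the $m\times m$ determinant $\det(I+G)$, where $G_{l,j}:=\int_u^\infty g_l(x)f_j(x)\diff x$.

\begin{theorem}
\label{thm:scheme}
For $x>0$, let $k_x(z)$ be meromorphic near $z=1$, with a pole of order at most $m$. Assume that the coefficients of its principal part are polynomials in $x$ times $\e^{-x}$, and that
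\begin{equation}
\label{eq:condition}
\Res_1\big[R_i(z)k_x(z)\big]+\Res_{-1}\big[R_i(z)\e^{xz}\big]=0\qquad\text{for }1\le i\le m\text{ and }x>0\,.
\end{equation}
Then, for all $u>0$,
\[
\P(\tau_\lambda\le u)=\det(I-K)_{L^2([u,\infty))}\,,\qquad K(x,y):=-\Res_1\big[\e^{-yz}k_x(z)\big]\,.
\]
\end{theorem}

\begin{proof}
The matrix in Proposition~\ref{prop:det} is $A+B$, where $A_{i,j}:=\Res_1[R_ic_j]$ and $B_{i,j}:=\Res_{-1}[R_ic_j]$. Near $1$ we have $R_ic_j=(z-1)^{i-j-1}(1+O(z-1))$, so $A$ is triangular with unit diagonal.

Since $c_l$ has a pole of order exactly $l$, we can write $k_x$ as $\sum_{l=1}^mg_l(x)c_l$ plus a function holomorphic at $1$, where each $g_l$ is a polynomial times $\e^{-x}$. Therefore
\[
K(x,y)=-\sum_{l=1}^mg_l(x)f_l(y)\,,\qquad
f_l(y):=\Res_1\big[\e^{-yz}c_l(z)\big]=\e^{-y}\,\frac{(u-y)^{l-1}}{(l-1)!}\,.
\]
The gamma integral gives $c_j(z)=-\int_u^\infty\e^{xz}f_j(x)\diff x$, locally uniformly in $\Re z<1$. We insert this in $B_{i,j}$ and use~\eqref{eq:condition}:
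\[
B_{i,j}=-\int_u^\infty\Res_{-1}[R_i\e^{xz}]\,f_j(x)\diff x
=\int_u^\infty\Res_1[R_ik_x]\,f_j(x)\diff x
=\sum_{l=1}^mA_{i,l}G_{l,j}\,.
\]
Hence $\det(A+B)=\det(A)\det(I+G)=\det(I-K)_{L^2([u,\infty))}$.
\end{proof}

\section{Asymptotic analysis}
\label{sec:asymptotics}

Both kernels will be built from powers of
\[
\theta(z):=\frac{1+z}{1-z}\,,
\]
which satisfies $\theta(-z)=1/\theta(z)$. We rescale these powers by setting
\[
\sigma_n:=(2n)^{1/3}\,,\qquad \varphi_n(w):=\theta(w/\sigma_n)^n\,\e^{-2nw/\sigma_n}\,.
\]
We use two fixed contours, both oriented upwards. The first is the line $L:=\frac12+\ii\R$. The second, $C$, consists of the two rays $\{t\e^{\pm\ii\pi/3}\colon t\ge2\}$ and the vertical segment that joins their endpoints. Thus
\begin{equation}
\label{eq:contour}
\Re w\ge\max\big(1,|w|/2\big)\qquad\text{for }w\in C\,.
\end{equation}
Either contour represents the Airy function by an absolutely convergent integral:
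\begin{equation}
\label{eq:Airy}
\Ai(\xi)=\frac1{2\pi\ii}\int_C\e^{w^3/3-\xi w}\diff w=\frac1{2\pi\ii}\int_L\e^{w^3/3-\xi w}\diff w\,.
\end{equation}

\begin{proposition}
\label{prop:phi}
The functions $\varphi_n$ have the following properties.
\begin{enumerate}
\item[(i)] $\varphi_n(w)\to\e^{w^3/3}$ as $n\to\infty$, uniformly on compact subsets of $\C$.
\item[(ii)] They are bounded on $L$, uniformly in $n$.
\item[(iii)] For each $s\in\R$ there is a constant $c$ such that, for all large $n$,
\[
\big|\varphi_n(w)\e^{-\xi w}\big|\le c\,\e^{-\xi-|w|}\qquad\text{for all }w\in C\text{ and }\xi\ge s\,.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from $\log\theta(z)=2z+\frac23z^3+O(z^5)$. For (ii), the identity $|\theta(z)|^2=1+4\Re z/|1-z|^2$ shows that $|\varphi_n|\le\varphi_n(1/2)$ on $L$, and $\varphi_n(1/2)$ converges by (i).

For (iii) we differentiate along the rays, as in~\cite[Section~3]{BZ17}. At $z=\rho\,\e^{\pm\ii\pi/3}$,
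\[
h(\rho):=\log\big|\theta(z)\e^{-2z}\big|=\frac12\log\frac{1+\rho+\rho^2}{1-\rho+\rho^2}-\rho\,,
\]
so that
\[
h'(\rho)=\frac{1-\rho^2}{1+\rho^2+\rho^4}-1\le-\min(\rho^2,1)\,.
\]
Hence $\log|\varphi_n(t\e^{\pm\ii\pi/3})|=nh(t/\sigma_n)$ vanishes at $t=0$ and has derivative at most $-\frac12\min(t^2,\sigma_n^2)$. Put $M:=|s|+1$. Once $\sigma_n^2\ge2M$, this derivative is nonpositive for all $t\ge0$ and is at most $-M$ for $t\ge\sqrt{2M}$. It follows that $|\varphi_n(w)|\le c'\e^{-M|w|}$ on the rays, with $c'$ independent of $n$. By (i), a bound of the same form holds on the vertical segment. Finally, for $\xi\ge s$ and $\Re w\ge1$,
\[
|\e^{-\xi w}|=\e^{-(\xi-s)\Re w}\,\e^{-s\Re w}\le\e^{s-\xi}\,\e^{|s||w|}\,.
\]
The product of the two bounds gives (iii).
\end{proof}

We will pass from kernels to determinants by the usual argument.

\begin{lemma}
\label{lem:Hadamard}
Let $K_n$ be continuous kernels on $[s,\infty)^2$ that converge pointwise to $K$ and satisfy $|K_n(\xi,\eta)|\le c\,\e^{-\xi/2}$ for all large $n$. Then $\det(I-K_n)_{L^2([s,\infty))}\to\det(I-K)_{L^2([s,\infty))}$.
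\end{lemma}

\begin{proof}
By Hadamard's inequality, the $k$-th integrand in~\eqref{eq:series} is at most $k^{k/2}c^k\prod_a\e^{-x_a/2}$ in absolute value. Since $\sum_kk^{k/2}(2c\,\e^{-s/2})^k/k!<\infty$, dominated convergence applies.
\end{proof}

\section{The point-to-line geometry and GOE}
\label{sec:flat}

We first find the exact law, for paths of any length.

\begin{theorem}
\label{thm:flatExact}
For i.i.d.\ exponential waiting times of rate $2$, all $n\ge1$ and all $u>0$,
\[
\P(\fTau_n\le u)=\det(I-\fK_n)_{L^2([u,\infty))}\,,\qquad
\fK_n(x,y):=-\Res_1\big[\theta(z)^n\e^{-(x+y)z}\big]\,.
\]
\end{theorem}

\begin{proof}
Since the waiting times are nonnegative, $\fTau_n=\tau_\lambda$ for the staircase $\lambda_i=n+1-i$, with $m=n$. For this diagram,
\[
R_i(z)=2^{\lambda_i}\,\frac{(z^2-1)^{i-1}}{(1+z)^n}\,,\qquad\text{so that}\qquad R_i(z)\theta(z)^n=R_i(-z)\,.
\]
With $k_x(z):=\theta(z)^n\e^{-xz}$, condition~\eqref{eq:condition} is therefore identity~\eqref{eq:reflection} for $g(z)=R_i(z)\e^{xz}$. The principal part of $k_x$ has the required form, so Theorem~\ref{thm:scheme} applies.
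\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:flat}}]
Fix $s\in\R$, write $\sigma=\sigma_n$, and take $n$ so large that $u:=n+\sigma s/2$ is positive. Let $x,y\ge u$. The region to the right of $\sigma^{-1}C$ contains the pole $z=1$, and $\theta(z)^n\e^{-(x+y)z}$ decays exponentially at infinity in that region. The contour runs clockwise around the region, so
\[
\fK_n(x,y)=\frac1{2\pi\ii}\int_{\sigma^{-1}C}\theta(z)^n\e^{-(x+y)z}\diff z\,.
\]
Substitute $x=n+\sigma\xi/2$, $y=n+\sigma\eta/2$ and $z=w/\sigma$. By Theorem~\ref{thm:flatExact}, $\P(\fTau_n\le u)$ equals $\det(I-\widetilde K_n)_{L^2([s,\infty))}$, where
\[
\widetilde K_n(\xi,\eta):=\frac\sigma2\,\fK_n(x,y)=\frac12\cdot\frac1{2\pi\ii}\int_C\varphi_n(w)\,\e^{-(\xi+\eta)w/2}\diff w\,.
\]
By Proposition~\ref{prop:phi}(iii), the integrand is bounded by $c\,\e^{-(\xi+\eta)/2-|w|}$. This gives the bound required in Lemma~\ref{lem:Hadamard}. Together with Proposition~\ref{prop:phi}(i) and~\eqref{eq:Airy}, it also gives $\widetilde K_n\to\mathcal K_1$ pointwise, by dominated convergence. Hence
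\[
\lim_{n\to\infty}\P\big(\fTau_n\le n+\sigma_ns/2\big)=F_1(s)\,.
\]
For $n=2N$ and $s=2^{1/3}r$, we have $n+\sigma_ns/2=2N+rN^{1/3}$.
\end{proof}

\section{The point-to-half-line geometry and \texorpdfstring{${\rm Airy}_{2\to1}$}{Airy 2 to 1}}
\label{sec:half}

Now only half of the rows form a staircase. Parity will handle those rows, and decay at infinity will handle the others. Let $p_x$ be the principal part of $\theta(z)^N\e^{-xz}$ at $z=1$, that is,
\begin{equation}
\label{eq:principal}
p_x(z):=\Res_{v=1}\bigg[\frac{\theta(v)^N\e^{-xv}}{z-v}\bigg]\,.
\end{equation}
It is a linear combination of $(z-1)^{-1},\dots,(z-1)^{-N}$, whose coefficients are polynomials in $x$ times $\e^{-x}$.

\begin{theorem}
\label{thm:halfExact}
Let $k_x(z):=\theta(z)^N\big[p_x(z)+p_x(-z)\big]$. For i.i.d.\ exponential waiting times of rate $2$, all $N\ge1$ and all $u>0$,
\[
\P(\hTau_{2N}\le u)=\det(I-\hK_N)_{L^2([u,\infty))}\,,\qquad
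\hK_N(x,y):=-\Res_1\big[\e^{-yz}k_x(z)\big]\,.
\]
\end{theorem}

\begin{proof}
The admissible endpoints are $(i,2N+1-i)$ for $i\le N$. Exchanging the two coordinates, we see that $\hTau_{2N}$ has the law of $\tau_\lambda$, where $m=2N$ and $\lambda_i=\min(N,2N+1-i)$.

The function $k_x$ is rational and has a pole of order at most $2N$ at $1$, with a principal part of the form required in Theorem~\ref{thm:scheme}. It is $O(z^{-2})$ at infinity, because $p_x(z)+p_x(-z)$ is even and vanishes there. Near $z=-1$, the definition of $p_x$ gives $p_x(-z)=\theta(z)^{-N}\e^{xz}+O(1)$, and so
\[
k_x(z)=\e^{xz}+O\big((1+z)^N\big)\,.
\]
Each $R_i$ has a pole of order at most $N$ at $-1$. Thus $\Res_{-1}[R_i\e^{xz}]=\Res_{-1}[R_ik_x]$, and condition~\eqref{eq:condition} reads $\langle R_ik_x\rangle=0$.

For $i\le N$ we have $R_i=O(z^{i-1-N})$ at infinity. Hence $R_ik_x=O(z^{-2})$ and the condition holds. For $i>N$,
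\[
R_i(z)k_x(z)=(-1)^N2^{\lambda_i}(z^2-1)^{i-N-1}\big[p_x(z)+p_x(-z)\big]
\]
is even, so the condition holds again. Theorem~\ref{thm:scheme} now gives the claim.
\end{proof}

For example, $N=1$ gives $k_x(z)=4\e^{-x}/(1-z)^2$ and $\hK_1(x,y)=4y\,\e^{-x-y}$. The determinant is $1-(1+2u)\e^{-2u}$, which is indeed the distribution function of $W_{1,1}+W_{1,2}$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:half}}]
Write $\sigma=\sigma_N$ and $s=2^{-1/3}r$, and take $N$ so large that $u:=2N+rN^{1/3}=2N+\sigma s$ is positive.

\smallskip
{\bf Step 1: The rescaled kernel.}
Let $x,y\ge u$. The only pole of $k_x$ is at $1$, and $k_x=O(z^{-2})$. Closing the contour to the right therefore shows that
\[
\hK_N(x,y)=\frac1{2\pi\ii}\int_{\sigma^{-1}L}\theta(z)^N\e^{-yz}\big[p_x(z)+p_x(-z)\big]\diff z\,.
\]
For $z\in\sigma^{-1}L$, both $z$ and $-z$ lie to the left of $\sigma^{-1}C$. Closing that contour to the right as in Section~\ref{sec:flat}, we obtain from~\eqref{eq:principal} that
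\[
p_x(\pm z)=\frac1{2\pi\ii}\int_{\sigma^{-1}C}\frac{\theta(v)^N\e^{-xv}}{v\mp z}\diff v\,.
\]
Put $x=2N+\sigma\xi$ and $y=2N+\sigma\eta$, and rescale both integration variables by $\sigma$. By Theorem~\ref{thm:halfExact}, $\P(\hTau_{2N}\le u)=\det(I-\widetilde K_N)_{L^2([s,\infty))}$, where $\widetilde K_N(\xi,\eta):=\sigma\hK_N(x,y)$ is given by
\begin{equation}
\label{eq:double}
\widetilde K_N(\xi,\eta)=\frac1{(2\pi\ii)^2}\int_L\diff w\int_C\diff v\;
\varphi_N(v)\e^{-\xi v}\,\varphi_N(w)\e^{-\eta w}\Big(\frac1{v+w}+\frac1{v-w}\Big)\,.
\end{equation}

\smallskip
{\bf Step 2: Domination.}
For $v\in C$ and $w\in L$, inequality~\eqref{eq:contour} gives $|v\pm w|\ge\Re v-\frac12\ge|v|/4$. Hence $|w|\le|v|+|v\pm w|\le5|v\pm w|$, and
\[
\Big|\frac1{v+w}+\frac1{v-w}\Big|=\frac{2|v|}{|v+w|\,|v-w|}\le\frac{50\,|v|}{|w|^2}\,.
\]
By Proposition~\ref{prop:phi}(ii) and (iii), for $\xi,\eta\ge s$ and large $N$ the integrand in~\eqref{eq:double} is bounded by a constant times $\e^{-\xi-\eta/2}\,|v|\e^{-|v|}\,|w|^{-2}$. This is integrable over $C\times L$, so the bound in Lemma~\ref{lem:Hadamard} holds. By dominated convergence, $\widetilde K_N(\xi,\eta)$ tends to the integral~\eqref{eq:double} with $\varphi_N(v)\varphi_N(w)$ replaced by $\e^{v^3/3+w^3/3}$.

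\smallskip
{\bf Step 3: Identification of the limit.}
Since $\Re(v\pm w)\ge\frac12$, we may write $(v\pm w)^{-1}=\int_0^\infty\e^{-t(v\pm w)}\diff t$. The resulting triple integrals converge absolutely, because $|\e^{-t(v\pm w)}|\le\e^{-t/2}$ and both integrals in~\eqref{eq:Airy} converge absolutely. Integrating first in $v$ and $w$, we find
\[
\lim_{N\to\infty}\widetilde K_N(\xi,\eta)=\int_0^\infty\Ai(\xi+t)\big[\Ai(\eta+t)+\Ai(\eta-t)\big]\diff t=\mathcal K_{2\to1}(\xi,\eta)\,.
\]
Lemma~\ref{lem:Hadamard} now yields $\P(\hTau_{2N}\le2N+rN^{1/3})\to F_{2\to1}(2^{-1/3}r)$.
\end{proof}

\end{document}
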